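# RANDOM PENALISATION ATTAINS THE OPTIMAL WORST-CASE SIZE OF RELATIVE-ERROR SPARSIFIERS, UP TO CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a family of non-negative functions on a finite set, an $\varepsilon$-sparsifier of a measure is a reweighting that preserves all their integrals with relative error at most $\varepsilon$. The sparsifiers form a convex set, and its cheapest element for a random $\ell^1$-type cost is shown to be essentially optimal, whatever the family. More precisely, if every measure has an $\varepsilon$-sparsifier with $m$ nodes, then with high probability the cheapest $C\varepsilon$-sparsifier of a given measure has at most $Cm$ nodes. The constant $C$ is universal, and one draw of the cost serves for all $\varepsilon$. Up to universal constants in size and accuracy, the worst-case size of sparsifiers is determined by a Radon-type property of small sets, and the bounds for two families can always be met simultaneously. For the integral operator defined by a positive-semidefinite kernel and a discrete measure, a single semidefinite program yields a quadrature of ridge-regularised spectral accuracy $\varepsilon$ with $\mathcal O(\mathcal N/\varepsilon^2)$ nodes, where $\mathcal N\geq1$ bounds the effective dimension. These results follow from a theorem for general seminorms. Among fixed laws with bounded support and bounded density, those for which that theorem holds are characterised.

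**Key words.** sparse quadrature, $\ell^1$-type penalisation, sparsifier, spectral approximation, coordinate projections, Shtarkov sum.

**AMS subject classifications.** 41A55, 47G10, 52A23, 90C25

## 1. Introduction

This work studies when a single convex program with an $\ell^1$-type penalisation returns a quadrature that is as sparse as the worst case allows.

**1.1. Motivations.** Gauthier and Suykens [9] sparsify a discrete measure with weights $\boldsymbol\omega$ by minimising an operator-approximation error plus a term $\alpha\mathbf d^T\mathbf v$ over non-negative weights $\mathbf v$. They call $\mathbf d$ the *penalisation direction*, and observe that it strongly affects the trade-off between sparsity and accuracy. They leave open the identification of efficient directions, the quantitative link between sparsity and spectral accuracy, and the quality of the induced low-rank approximations. The natural deterministic directions can produce no sparsity at all (see Remark 5.1).

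Sharp sparsification bounds are usually obtained by arguments tailored to one criterion. Examples are the barrier method for spectral approximation [3, 5], iterated partial colouring [18], volume estimates for $\ell^1$ norms and Cayley graphs [19, 2], and non-convex minimisation [8]. Results that cover all criteria at once typically lose logarithmic factors. Brakensiek and Guruswami [4] characterise the sparsifiability of families of $\{0,1\}$-valued functions up to polylogarithmic factors. For vector balancing, the algorithms of [1, 6] compete with the hereditary optimum up to logarithmic factors.

Random objectives have been used before. Rothvoss [20] and Eldan and Singh [7] obtain a partial colouring from one random convex program, the latter with a linear objective. Such a step fixes a constant fraction of the coordinates and has to be iterated. Randomly weighted $\ell^1$ penalties appear in variable selection [12].

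**1.2. Contribution and organisation of the paper.** We take
$$d_k=\xi_k/\omega_k,\qquad \xi_1,\dots,\xi_N\ \text{independent and uniform on }[0,1]\ \text{(or exponential)}.$$
This direction does not depend on the kernel or on the error criterion. For every family of non-negative functions, it attains the best worst-case trade-off between size and relative error, up to universal constants in both (Theorem 4.1). Hence every existence theorem for sparsifiers that is valid for all weights, whatever its proof, is realised up to constants by one convex program.

Two structural results follow (Theorem 4.2). If measures with $2m$ nodes can be reduced to $m$ nodes with relative error $\varepsilon$, then all measures can be reduced to $Cm$ nodes with relative error $C\varepsilon$. Moreover, sparsification bounds for two families can be combined. Theorems 5.1 and 5.2 return to the questions of [9].

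The benchmark throughout is a worst case over a class of measures containing the initial one; we do not compare with the best quadrature for that measure alone. The constants given by the proofs are very large.

The proof bounds the volumes of the coordinate projections of a set of dual certificates. The link between such volumes and cubes in coordinate projections comes from [13, 21], and volumes of this kind are central in [6]. We also use an $\ell^1$ analogue of the Wills functional [24, 11, 15] and the Shtarkov sum of universal coding [22]. Logarithmic factors are avoided by a doubling inequality for volumes (Lemma A.2), and relative errors are reached through a bound on Shtarkov sums (Proposition 3.1).

Section 2 sets up the framework and Section 3 states the general theorem. Section 4 treats relative errors, Section 5 treats integral operators, and Section 6 concludes. Appendix A contains three geometric lemmas, and Appendix B the remaining proofs.

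## 2. Notations and theoretical background

Measures and functions on a set of $N$ points are identified with vectors of $\mathbb R^N$, and inequalities between vectors are componentwise. The initial measure has weights $\boldsymbol\omega>0$. The *nodes* of a vector are the elements of its support. The letter $C$ denotes a universal constant whose value may change between statements.

**2.1. Cheapest approximations.** Let $\|\cdot\|$ be any seminorm on $\mathbb R^N$. For $\mathbf d>0$ and $\varepsilon>0$, a *cheapest $\varepsilon$-approximation* of $\boldsymbol\omega$ is a solution to
$$\underset{\mathbf v}{\text{minimise}}\ \ \mathbf d^T\mathbf v\quad\text{subject to}\quad \mathbf v\geq0\ \text{ and }\ \|\boldsymbol\omega-\mathbf v\|\leq\varepsilon. \tag{2.1}$$
A solution exists because $\boldsymbol\omega$ is feasible and $\mathbf d>0$.

**Remark 2.1.** For $\alpha>0$, a minimiser of $\frac12\|\boldsymbol\omega-\mathbf v\|^2+\alpha\mathbf d^T\mathbf v$ over $\mathbf v\geq0$ solves (2.1) with $\varepsilon=\|\boldsymbol\omega-\mathbf v\|$. This $\varepsilon$ is positive if $\|\boldsymbol\omega\|>0$, since otherwise slightly shrinking $\mathbf v$ would lower the objective. Statements valid for all $\varepsilon>0$ thus describe the whole regularisation path. ◁

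**2.2. Dominated measures and Radon numbers.**

**Definition 2.1.** A *test family* is a compact convex set $\mathcal F\subset\mathbb R_+^N$ that contains a strictly positive vector and satisfies $\boldsymbol\omega^Tf\leq1$ for all $f\in\mathcal F$. A measure $\boldsymbol\eta\geq0$ is *dominated* if $\boldsymbol\eta^Tf\leq1$ for all $f\in\mathcal F$. We set $\|\mathbf u\|_{\mathcal F}=\max_{f\in\mathcal F}|\mathbf u^Tf|$.

**Definition 2.2.** For an integer $m\geq1$, the *hereditary $m$-node error* of $\|\cdot\|$ is
$$e_m=\sup_{\boldsymbol\eta\text{ dominated}}\ \inf\big\{\|\boldsymbol\eta-\mathbf v\| : \mathbf v\geq0,\ \operatorname{supp}\mathbf v\subset\operatorname{supp}\boldsymbol\eta,\ |\operatorname{supp}\mathbf v|\leq m\big\}.$$
Its $m$-th *Radon number* is
$$\rho_m=\sup_{\substack{\boldsymbol\eta\text{ dominated}\\|\operatorname{supp}\boldsymbol\eta|=m}}\ \min\Big\{\|\mathbf u\| : \operatorname{supp}\mathbf u\subset\operatorname{supp}\boldsymbol\eta,\ \sum_{k\in\operatorname{supp}\boldsymbol\eta}\frac{|u_k|}{\eta_k}=m\Big\},$$
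with $\rho_m=0$ if $m>N$. The Radon numbers of $\|\cdot\|_{\mathcal F}$ are denoted by $\rho_m^{\mathcal F}$.

No method that keeps $m$ nodes can guarantee an error below $e_m$ on the dominated measures. A small $\rho_m$ is a much weaker requirement at first sight: it only asks for one approximate linear relation among any $m$ weighted points. In dual form, it is a weighted version of the shattering condition of [13, 21].

**Lemma 2.1.** *If every dominated measure with $2m$ nodes is within $\varepsilon$ of a vector supported on at most $m$ of these nodes, then $\rho_{2m}\leq2\varepsilon$. In particular, $\rho_{2m}\leq2e_m$.*

**Proposition 2.1.** *Let two seminorms have Radon numbers $\rho'_m$ and $\rho''_m$ for the same test family. Their sum satisfies $\rho_{8m}\leq C\max\{\rho'_m,\rho''_m\}$.*

## 3. Random penalisation directions

**3.1. Sparsity along the regularisation path.**

**Definition 3.1.** Let $b\geq1$. A random direction is *$b$-regular* if $d_k=\xi_k/\omega_k$, where the $\xi_k$ are independent positive random variables with densities bounded by $b$ and with $\mathbb P(\xi_k>t)\leq e^{-t}$ for all $t\geq0$.

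The standard exponential law and the uniform law on $[0,1]$ give $1$-regular directions.

**Theorem 3.1.** *There is a universal constant $C_0\geq10^5$ with the following property. Consider any $\boldsymbol\omega>0$, any test family $\mathcal F$, any seminorm, and any $m\geq1$ such that $\rho_m^{\mathcal F}\leq10^{-5}$. Let $\mathbf d$ be $b$-regular and $s\geq0$. With probability at least $1-e^{-s}$, for all $\varepsilon>0$ with $\varepsilon\geq C_0\rho_m$, every cheapest $\varepsilon$-approximation of $\boldsymbol\omega$ has at most $C_0b(m+s)$ nodes.*

The condition on $\rho_m^{\mathcal F}$ holds for all $m\geq2$ when $\mathcal F$ is a single vector. It can be dropped for relative errors, as shown in Section 4.

**Remark 3.1.** Replacing $s$ by $s+m$ and using $\sum_{m\geq1}e^{-m}<1$ makes the conclusion simultaneous over all admissible $m$, with the bound $C_0b(2m+s)$. The test family may depend on $m$. ◁

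**3.2. The two main estimates.** For a tuple $p\in\{1,\dots,N\}^n$, write $\omega_p=\prod_i\omega_{p_i}$ and $P_pg=(g_{p_1},\dots,g_{p_n})$. For a non-empty compact convex set $G\subset\mathbb R^N$, define
$$V_n(G)=\sum_p\omega_p\operatorname{vol}_n(P_pG),\qquad L_n=\sum_p\omega_p\max_{f\in\mathcal F}\prod_{i=1}^nf_{p_i},$$
with $V_0(G)=L_0=1$. The number $L_n$ is the Shtarkov sum of $\mathcal F$.

**Proposition 3.1.** *If $\rho_m^{\mathcal F}\leq10^{-5}$, then $L_j\leq C_1^m$ for $0\leq j\leq m$, with $C_1=20\cdot6^{100}$.*

Let $U=\{g : g^T\mathbf u\leq\|\mathbf u\|\text{ for all }\mathbf u\}$. This set is compact, convex and symmetric, and $\|\mathbf u\|=\max_{g\in U}g^T\mathbf u$.

**Proposition 3.2.** *There are universal constants $C_2$ and $\Lambda$ with the following property. If $\rho_m^{\mathcal F}\leq10^{-5}$, $\varepsilon_0>0$ and $\varepsilon_0\geq C_2\rho_m$, then*
$$G=\{g\in\varepsilon_0^{-1}U : \boldsymbol\omega^T|g|\leq1\} \tag{3.1}$$
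*satisfies $V_n(G)\leq\Lambda^m16^{-n}$ for all $n\geq0$.*

At each node of a solution to (2.1), a dual certificate lying in a multiple of $G$ coincides with $\mathbf d$. Proposition 3.2 makes it unlikely that this happens at many indices.

**3.3. Efficient laws.** Suppose that the $\xi_k$ are independent with a common law on $(0,\infty)$ that does not depend on the problem. We call this law *efficient* if there is a constant $A$ such that, in every instance satisfying $\rho_m^{\mathcal F}\leq10^{-5}$, the following holds with probability at least $1/2$: all cheapest $\varepsilon$-approximations with $\varepsilon>0$ and $\varepsilon\geq A\rho_m$ have at most $Am$ nodes.

**Theorem 3.2.** *Every efficient law satisfies*
$$\liminf_{t\downarrow0}\ \mathbb P(\xi_1\leq t)/t>0. \tag{3.2}$$
*Conversely, a law with bounded support and bounded density that satisfies (3.2) is efficient.*

In particular, a small random perturbation of the constant $\xi_k=1$ is not efficient.

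## 4. Relative-error sparsification

Let $\mathcal C\subset\mathbb R_+^N$ be any family of non-negative functions. An *$\varepsilon$-sparsifier* of $\boldsymbol\eta\geq0$ is a vector $\mathbf v\geq0$ with $\operatorname{supp}\mathbf v\subset\operatorname{supp}\boldsymbol\eta$ and
$$|\mathbf v^Tf-\boldsymbol\eta^Tf|\leq\varepsilon\,\boldsymbol\eta^Tf\quad\text{for all }f\in\mathcal C.$$
Let $n_{\mathcal C}(\varepsilon)$ be the least $m\geq1$ such that every $\boldsymbol\eta\geq0$ has an $\varepsilon$-sparsifier with at most $m$ nodes. Spectral and cut sparsifiers, weighted discretisations of $\ell^p$ norms, and coresets drawn from the data are all of this form.

Indices at which all of $\mathcal C$ vanishes never carry weight in a cheapest sparsifier, and we discard them. Given $\boldsymbol\omega>0$, the closed convex hull $\mathcal F$ of $\{f/\boldsymbol\omega^Tf : f\in\mathcal C,\ f\neq0\}$ is then a test family. In this section the seminorm is $\|\cdot\|_{\mathcal F}$, so the feasible set of (2.1) is the set of $\varepsilon$-sparsifiers of $\boldsymbol\omega$. Notice that $e_m\leq\varepsilon$ for $m=n_{\mathcal C}(\varepsilon)$.

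**Theorem 4.1.** *Let $\mathbf d$ be $1$-regular and $s\geq0$. With probability at least $1-e^{-s}$, for all $m\geq1$ and all $\varepsilon>0$ with $\varepsilon\geq Ce_m$, every cheapest $\varepsilon$-sparsifier of $\boldsymbol\omega$ has at most $C(m+s)$ nodes. In particular, for all $\varepsilon>0$, it has at most*
$$C\big(n_{\mathcal C}(\varepsilon/C)+s\big)\ \text{ nodes}.$$

The program uses no knowledge of $n_{\mathcal C}$ or $e_m$. It is a linear program when $\mathcal C$ is finite.

**Theorem 4.2.** *There is a universal integer $C$ such that, for all $m\geq1$ and $\varepsilon>0$:*

*(a) $\frac12\rho_{2m}\leq e_m$ and $e_{Cm}\leq C\rho_m$;*

*(b) if every measure with $2m$ nodes has an $\varepsilon$-sparsifier with at most $m$ nodes, then $n_{\mathcal C}(C\varepsilon)\leq Cm$;*

*(c) any two families $\mathcal C',\mathcal C''\subset\mathbb R^N_+$ satisfy $n_{\mathcal C'\cup\mathcal C''}(C\varepsilon)\leq C\max\{n_{\mathcal C'}(\varepsilon),n_{\mathcal C''}(\varepsilon)\}$.*

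Under the assumption of (b), repeated halving needs about $\log_2(N/m)$ rounds, each of which may add an error $\varepsilon$. The theorem shows that this accumulation can always be avoided.

## 5. Integral operators

Let $K$ be a symmetric positive-semidefinite kernel with RKHS $\mathcal H$, and write $K_x=K(\cdot,x)$. Let $\mu=\sum_k\omega_k\delta_{x_k}$, with $K(x_k,x_k)>0$ for all $k$. On $\mathcal H_\mu=\operatorname{span}\{K_{x_k}\}$, define $T_{\mathbf u}h=\sum_ku_kh(x_k)K_{x_k}$. The initial operator $T_{\boldsymbol\omega}$ is positive definite on $\mathcal H_\mu$. We denote its eigenvalues by $\lambda_1\geq\lambda_2\geq\dots$ and associated $\mathcal H$-orthonormal eigenvectors by $\phi_j$.

**5.1. Spectral approximation.** For $\gamma\geq0$, let $\mathcal N=\max\{1,\sum_j\lambda_j/(\lambda_j+\gamma)\}$. Consider the semidefinite program
$$\underset{\mathbf v\geq0}{\text{minimise}}\ \ \mathbf d^T\mathbf v\quad\text{subject to}\quad-\varepsilon(T_{\boldsymbol\omega}+\gamma)\preceq T_{\mathbf v}-T_{\boldsymbol\omega}\preceq\varepsilon(T_{\boldsymbol\omega}+\gamma). \tag{5.1}$$

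**Theorem 5.1.** *Fix $\gamma\geq0$ and $s\geq0$, and let $\mathbf d$ be $1$-regular. With probability at least $1-e^{-s}$, for all $\varepsilon\in(0,1)$, every solution $\mathbf v$ to (5.1) has at most $C(\mathcal N/\varepsilon^2+s)$ nodes.*

*Let $\vartheta_1\geq\vartheta_2\geq\dots$ be the eigenvalues of $T_{\mathbf v}$ on $\mathcal H_\mu$, with unit eigenvectors $\psi_l$. Then, for all $l$,*
$$|\vartheta_l-\lambda_l|\leq\varepsilon(\lambda_l+\gamma),\qquad\sum_j\frac{(\lambda_j-\vartheta_l)^2}{(\lambda_j+\gamma)(\vartheta_l+\gamma)}\,(\psi_l|\phi_j)_{\mathcal H}^2\leq\frac{\varepsilon^2}{1-\varepsilon}.$$
*If $\widetilde K$ is the Nyström kernel defined by the nodes of $\mathbf v$, the integral operator with kernel $K-\widetilde K$ has norm at most $\varepsilon\gamma/(1-\varepsilon)$ on $L^2(\mu)$.*

Quadratures of this size are known to exist [3, 5], and the proof uses this fact. The new point is that the minimiser of a single convex program is one of them. The case $\gamma=0$ covers any sum of rank-one positive-semidefinite matrices. For instance, the cheapest spectral $\varepsilon$-sparsifier of a weighted graph on $n$ vertices has $\mathcal O(n/\varepsilon^2)$ edges with probability at least $1-e^{-n}$.

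**5.2. Squared-kernel discrepancy.** Let $\mathbf S$ be the matrix with entries $K(x_i,x_j)^2$. The squared-kernel discrepancy of [9] is $(\boldsymbol\omega-\mathbf v)^T\mathbf S(\boldsymbol\omega-\mathbf v)=\|T_{\boldsymbol\omega}-T_{\mathbf v}\|^2_{\mathrm{HS}}$, and the program studied there is
$$\underset{\mathbf v\geq0}{\text{minimise}}\ \ \tfrac12(\boldsymbol\omega-\mathbf v)^T\mathbf S(\boldsymbol\omega-\mathbf v)+\alpha\mathbf d^T\mathbf v. \tag{5.2}$$
Let $\sigma_1\geq\sigma_2\geq\dots$ be the eigenvalues of the integral operator with kernel $K^2$ on $L^2(\mu)$.

**Theorem 5.2.** *Let $\mu$ be a probability measure, $\mathbf d$ be $1$-regular and $s\geq0$. With probability at least $1-e^{-s}$, for all $m\geq1$ and $\alpha>0$, every solution to (5.2) with more than $C(m+s)$ nodes has squared-kernel discrepancy at most $\frac Cm\sum_{j>m}\sigma_j$.*

Eigenvalue-tail bounds for other constructions of positive quadratures are given in [10, 16]. Here the bound holds along the path of (5.2), which uses no spectral information.

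**Remark 5.1.** Take the Gaussian kernel and uniform weights on $N$ equispaced points of a circle. The directions considered in [9] are then all proportional to $\mathbf S\boldsymbol\omega$. Since $\mathbf S$ is positive definite, the solution to (5.2) is unique, and it is a multiple of $\boldsymbol\omega$ by [9, Lemma 9.1]. It has either $N$ nodes or none. ◁

## 6. Conclusion

A random penalisation direction, chosen without reference to the criterion, attains the optimal worst-case trade-off for relative-error sparsification up to universal constants. For integral operators, it gives convex programs with guarantees on the number of nodes, the main eigenpairs and the Nyström approximation.

Realistic values of the constants remain to be found, in particular for (5.1). The cost of solving (2.1) depends on the criterion and has not been studied here.

## Appendix A. Volumes of coordinate projections

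For an index set $I$, let $P_I$ be the coordinate projection and $Q_I=[-1,1]^I$; we write $Q$ for the full cube. The projection of a non-empty set on $I=\emptyset$ has volume $1$.

A set $A\subset\mathbb R^n$ is *$(m,\delta)$-thin* if, for each $I$ with $|I|=m$, there is $a\neq0$ supported in $I$ such that $|a^Tz|\leq\delta\|a\|_1$ for all $z\in A$. In this case $A+tQ$ is $(m,\delta+t)$-thin. The first lemma is a volumetric Sauer–Shelah inequality, in the spirit of [21].

**Lemma A.1.** *If $A\subset\mathbb R^n$ is compact, convex and $(m,\delta)$-thin, with $n\geq m$, then*
$$\operatorname{vol}_n(A)\leq(2\delta)^{n-m}\sum_{|J|=m}\operatorname{vol}_m(P_JA).$$

*Proof.* Let $A_I(t)=\{z : z+tQ_I\subset P_IA\}$, a compact convex set, and let $w_I(t)$ be its volume. For $|I|\geq m$, thinness places $A_I(\delta)$ in a hyperplane, so $w_I(\delta)=0$.

The set $A_I(t+h)$ is obtained from $A_I(t)$ by shortening all chords by $h$ at both ends, in each coordinate direction in turn. The step in direction $i$ removes a volume at most $2h\operatorname{vol}(P_{I\setminus i}A_I(t))\leq2h\,w_{I\setminus i}(t)$. The functions $w_I$ are monotone, so Riemann sums give
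$$w_I(t)\leq2\sum_{i\in I}\int_t^\delta w_{I\setminus i}(u)\,du\qquad(|I|>m,\ 0\leq t\leq\delta).$$
Each $m$-subset of $I$ lies in $|I|-m$ of the sets $I\setminus i$. Induction on $|I|$ therefore yields
$$w_I(t)\leq\big(2(\delta-t)\big)^{|I|-m}\sum_{J\subset I,\,|J|=m}w_J(0).$$
Take $I=\{1,\dots,n\}$ and $t=0$. □

**Lemma A.2.** *If $G\subset\{g:\boldsymbol\omega^T|g|\leq1\}$ is non-empty, compact and convex, then $V_n(G)^2\leq2^{13n}\max_{j\leq2n}V_j(G)$.*

*Proof.* Write $V_j=V_j(G)$, and assume $n\geq1$ and $V_n>0$. Draw a pair $(p,t)$ from the probability measure $V_n^{-1}\omega_p\mathbf 1\{t\in P_pG\}\,dt$. Let $g$ be the element of $G$ of least Euclidean norm with $P_pg=t$; it is a Borel function of $(p,t)$. Put $h_k=\mathbb E|g_k|+1/(N\omega_k)$, so that $h>0$ and $\boldsymbol\omega^Th\leq2$.

Let $(p',t',g')$ be an independent copy of $(p,t,g)$. By independence,
$$\sum_{i=1}^n\frac{|g'_{p_i}|}{h_{p_i}}+\sum_{i=1}^n\frac{|g_{p'_i}|}{h_{p'_i}}$$
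has expectation at most $2n$, so it is at most $4n$ with probability at least $1/2$. For the concatenated tuple $q=(p,p')$, let $B_q=\{z\in\mathbb R^{2n}:\sum_i|z_i|/h_{q_i}\leq4n\}$. On the above event,
$$(t,t')=P_q(g+g')-(P_pg',P_{p'}g)\in2P_qG+B_q.$$
Hence
$$\tfrac12V_n^2\leq\sum_q\omega_q\operatorname{vol}_{2n}(2P_qG+B_q).$$

The set $B_q$ is covered by $2^{2n}\binom{6n}{2n}\leq2^{8n}$ translates of the box $\prod_i[0,h_{q_i}]$. For a compact convex set $A$, adding one segment at a time gives
$$\operatorname{vol}\Big(A+\prod_i[0,h_{q_i}]\Big)=\sum_I\operatorname{vol}(P_IA)\prod_{i\notin I}h_{q_i}.$$
Summing over $q$, we obtain
$$\tfrac12V_n^2\leq2^{8n}\sum_{I\subset\{1,\dots,2n\}}2^{|I|}V_{|I|}(\boldsymbol\omega^Th)^{2n-|I|}\leq2^{12n}\max_{j\leq2n}V_j.\qquad\square$$

The last lemma is a one-sided exponential counterpart of Gaussian results on the Wills functional [24, 15]. We write $g^+$ for the positive part of $g$.

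**Lemma A.3.** *Let $G\ni0$ be compact and convex, and let $d_k=E_k/\omega_k$ with $E_k$ independent standard exponential variables. Then*
$$\mathbb E\max\{\exp(\boldsymbol\omega^Tg^+) : g\in G,\ g\leq\mathbf d\}\leq\sum_{n\geq0}V_n(G)/n!.$$

*Proof.* Let $B=\{(\omega_kg_k)_k:g\in G\}$. Tuples with a repeated index contribute nothing to $V_n(G)$, so the right-hand side equals $\sum_I\operatorname{vol}(P_IB)$. With $\kappa(y,z)=e^{y-z}\mathbf 1\{z\geq y\}$, the left-hand side equals
$$\int_{\mathbb R^N}\max_{y\in B}\prod_k\kappa(y_k^+,z_k)\,dz. \tag{A.1}$$

We first remove the positive parts. Let $c\geq0$ be an upper semicontinuous function on $\mathbb R$ with compact support. Let $y_0$ maximise $c$ on $(-\infty,0]$, and set $M=c(y_0)$ and $H(z)=\max_{0\leq y\leq z}c(y)e^y$. Then
$$\begin{aligned}\int_{\mathbb R}\max_yc(y)\kappa(y^+,z)\,dz&=\int_0^\infty\max\{M,H(z)\}e^{-z}dz\\&\leq M(1-e^{y_0})+\int_0^\infty\max\{Me^{y_0},H(z)\}e^{-z}dz\\&\leq\int_{\mathbb R}\max_yc(y)\kappa(y,z)\,dz,\end{aligned}$$
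because $M(1-e^{y_0})=\int_{y_0}^0M\kappa(y_0,z)\,dz$. Apply this to each coordinate of (A.1) in turn, with $c(y)$ the maximum of the product of the other factors over the slice $\{y_k=y\}$ of $B$ (zero if the slice is empty). Thus (A.1) is at most $\int R_1\cdots R_N\mathbf 1_B$, where $R_k$ acts in the $k$-th variable by $(Rc)(z)=\max_yc(y)\kappa(y,z)$. The operators $R_k$ commute and preserve log-concavity.

Suppose now that $c$ is also log-concave, and let $y_1$ maximise $c(y)e^y$. This function is non-decreasing up to $y_1$. So $Rc=c$ on $(-\infty,y_1]$, and $Rc(z)=c(y_1)e^{y_1-z}$ afterwards. Consequently $\int Rc\leq\int c+\max c$. Applying this in the $k$-th variable gives
$$\int R_1\cdots R_k\mathbf 1_B\leq\int R_1\cdots R_{k-1}\mathbf 1_B+\int R_1\cdots R_{k-1}\mathbf 1_{B'},$$
where $B'$ is the projection of $B$ that deletes coordinate $k$, and the last integral omits that variable. This holds for every compact convex set. Induction yields $\int R_1\cdots R_N\mathbf 1_B\leq\sum_I\operatorname{vol}(P_IB)$. □

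## Appendix B. Proofs

*Proof of Lemma 2.1.* Let $\mathbf v$ approximate $\boldsymbol\eta$ as in the statement, and put $\mathbf u=\boldsymbol\eta-\mathbf v$. Then $u_k=\eta_k$ at $m$ or more nodes, so $\sum|u_k|/\eta_k\geq m$. Rescaling this sum to $2m$ multiplies $\|\mathbf u\|$ by at most $2$. □

*Proof of Proposition 2.1.* Let $n=8m$, and let $D\supset Q$ be the Euclidean ball of radius $\sqrt n$ in $\mathbb R^n$. We use two classical theorems.

- By Milman's theorem ([14], [17, Chap. 7]), there is a universal $\beta$ such that every symmetric convex body in $\mathbb R^n$ has a centred ellipsoid for which each of the two sets is covered by $e^{\beta n}$ translates of the other. Enlarging $\beta$, we may also cover $D$ by $e^{\beta n}$ translates of $Q$.
- By Vaaler's theorem [23], every $j$-dimensional central section of $Q$ has volume at least $2^j$.

Let $A\subset\mathbb R^n$ be symmetric, compact, convex and $(m,1)$-thin, and let $\mathcal E$ be a Milman ellipsoid of $A+Q$. Put $r=(6e^{3\beta})^8$, and let $j$ be the number of semi-axes of $\mathcal E$ longer than $r\sqrt n$. The set $(\mathcal E+D)\cap rD$ contains an ellipsoid of volume $r^j\operatorname{vol}(D)\geq2^nr^j$. It is covered by $e^{3\beta n}$ intersections of a translate of $A+2Q$ with a translate of $rQ$. By Lemma A.1, each intersection has volume at most $6^{n-m}2^n(2r)^m\leq12^nr^m$. Hence $r^{j-m}\leq(6e^{3\beta})^n=r^m$, that is, $j\leq2m$. So $A$ is covered by $e^{\beta n}$ translates of $E+rD$, for a subspace $E$ of dimension at most $n/4$.

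Take two such sets $A'$ and $A''$, with subspaces $E'$ and $E''$. Project $A'+A''$ orthogonally onto a subspace of dimension $n/2$ orthogonal to $E'+E''$. The image is covered by $e^{2\beta n}$ balls of radius $2r\sqrt n$, so its volume is at most $C^n$. By Vaaler's theorem, $t_0Q\not\subset A'+A''$ for a universal $t_0$. Separation gives $a$ with $\|a\|_1=n$ and $\max_{z\in A'+A''}a^Tz\leq t_0n$.

Now let $\boldsymbol\eta$ be dominated with $n$ nodes, and let $\rho>\max\{\rho'_m,\rho''_m\}$. Set $A'=\{(m\eta_kg_k/\rho)_{k\in\operatorname{supp}\boldsymbol\eta}:g\in U'\}$, where $U'$ is the dual ball of the first seminorm, and define $A''$ likewise. Restrictions of $\boldsymbol\eta$ are dominated, so both sets are $(m,1)$-thin. For $u_k=\eta_ka_k$, the sum of the two seminorms of $\mathbf u$ is at most $t_0n\rho/m=8t_0\rho$. □

*Maximum-likelihood weights.* For each tuple $p$ of length $n\geq1$, fix a maximiser $f^p$ of $\prod_if_{p_i}$ over $\mathcal F$. Its components $f^p_{p_i}$ are positive. Differentiating along segments of $\mathcal F$ gives
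$$\sum_{i=1}^nf_{p_i}/f^p_{p_i}\leq n\quad\text{for all }f\in\mathcal F. \tag{B.1}$$
For $n\geq m$, it follows that
$$\big\{(g_{p_i}/f^p_{p_i})_{i\leq n}:g\in U\big\}\ \text{ is }(m,\,n\rho_m/m)\text{-thin}. \tag{B.2}$$
Indeed, consider $m$ positions. If two of them carry the same index, the difference of these two coordinates vanishes on the set. Otherwise, by (B.1), the weights $1/(nf^p_{p_i})$ at these positions define a dominated measure with $m$ nodes, and Definition 2.2 provides the required vector.

*Proof of Proposition 3.1.* Let $n=100m$, fix a tuple $p$ of length $n$, and write $p_I$ for its sub-tuple indexed by $I$. We claim that there are disjoint sets $I\neq\emptyset$ and $J$, with $|J|=m$, such that
$$f^p_{p_i}\leq20f^{p_I}_{p_i}\quad\text{for all }i\in J. \tag{B.3}$$

Let $A=\{(f_{p_i}/f^p_{p_i})_i:f\in\mathcal F\}$. By (B.1), this convex set lies in the $\ell^1$ ball of radius $n$. By (B.2) applied to $\|\cdot\|_{\mathcal F}$, it is $(m,10^{-3})$-thin. Let $Z\subset A$ be a maximal set with pairwise $\ell^\infty$ distances greater than $1/40$. The cubes $y+Q/80$, for $y\in Z$, are disjoint subsets of $A+Q/80$. The $m$-dimensional coordinate projections of the latter set have volume at most $(4n)^m/m!\leq(400e)^m$. Lemma A.1 and $\binom nm\leq(100e)^m$ give
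$$|Z|\leq1.08^n\,(40\cdot400e\cdot100e)^m\leq2^{0.12n+24m}=2^{0.36n}. \tag{B.4}$$

Suppose that the claim fails. For $I\neq\emptyset$, let $z^I\in A$ be the point corresponding to $f^{p_I}$. Fewer than $m$ indices $i\notin I$ then satisfy $z^I_i\geq1/20$. On the other hand, (B.1) for the tuple $p_I$ and $f=f^p$ gives $\sum_{i\in I}1/z_i^I\leq n$. So at most $n/10$ indices $i\in I$ satisfy $z_i^I\leq1/10$.

If $y\in Z$ is within $1/40$ of $z^I$, the set $\{i:y_i>3/40\}$ therefore differs from $I$ in at most $n/10+m\leq n/8$ places. A Hamming ball of radius $n/8$ has at most $2^{0.55n}$ elements. Hence $2^n-1\leq2^{0.55n}|Z|$, which contradicts (B.4) and proves the claim.

Let $j\leq m$. Shrinking $J$ in (B.3), we obtain for every $p$
$$\max_{f\in\mathcal F}\prod_{i=1}^nf_{p_i}\leq20^j\sum_{I,J}\Big(\max_{f\in\mathcal F}\prod_{i\notin J}f_{p_i}\Big)\prod_{i\in J}f^{p_I}_{p_i},$$
where the sum is over the at most $3^n$ disjoint pairs with $I\neq\emptyset$ and $|J|=j$. Multiply by $\omega_p$ and sum over $p_J$ first. Since $f^{p_I}$ does not depend on $p_J$ and $\boldsymbol\omega^Tf^{p_I}\leq1$, this gives $L_n\leq3^n20^jL_{n-j}$.

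Conversely, for tuples $q$ and $q'$ of lengths $j$ and $n-j$, the vector $(f^q+f^{q'})/2$ belongs to $\mathcal F$. This gives $L_n\geq2^{-n}L_jL_{n-j}$. As $L_{n-j}>0$, we conclude that $L_j\leq6^n20^j\leq C_1^m$. □

*Proof of Proposition 3.2.* Write $V_n=V_n(G)$, $M_n=\max_{j\leq n}V_j$ and $\delta=2\rho_m/\varepsilon_0$. Let $m\leq n\leq2m$, and let $p$ have length $n$. By (B.2), dividing the coordinates of $P_pG$ by the $f^p_{p_i}$ gives an $(m,\delta)$-thin set. Lemma A.1 yields
$$\operatorname{vol}(P_pG)\leq(2\delta)^{n-m}\sum_{|I|=m}\operatorname{vol}(P_{p_I}G)\,\max_{f\in\mathcal F}\prod_{i\notin I}f_{p_i}.$$
The two factors of each term depend on disjoint parts of $p$. Summing against $\omega_p$ and using Proposition 3.1,
$$V_n\leq\binom nm(2\delta)^{n-m}V_mL_{n-m}\leq(4C_1)^m(2\delta)^{n-m}V_m. \tag{B.5}$$

Put $C_3=2^{13}(4C_1)^2$ and $C_2=2^{10}C_3$, so that $2\delta C_3\leq16^{-2}$. By (B.5), $M_{2m}\leq(4C_1)^mM_m$. By Lemma A.2, $M_m^2\leq2^{13m}M_{2m}$. Therefore $M_m\leq(2^{13}\cdot4C_1)^m$, and so
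$$M_{2m}\leq C_3^m\qquad\text{and}\qquad V_{2m}\leq(2\delta C_3)^m\leq16^{-2m}.$$
Finally, $V_{j+l}\leq V_jV_l$, because $P_{(p,q)}G\subset P_pG\times P_qG$. Dividing $n$ by $2m$ with remainder gives the result, with $\Lambda=256\,C_3$. □

*Proof of Theorem 3.1.* Fix $\varepsilon_0>0$ with $\varepsilon_0\geq C_2\rho_m$, and let $G$ be the set (3.1). For $r>0$ and $n=\lceil br\rceil$, consider the events:

- $\mathcal B_1$: some $g\in2rG$ satisfies $g\leq\mathbf d$ and $\boldsymbol\omega^Tg^+\geq r$;
- $\mathcal B_2$: some $g\in2rG$ coincides with $\mathbf d$ at $n$ indices.

The $\xi_k$ can be coupled with independent standard exponential variables $E_k\geq\xi_k$. Markov's inequality, Lemma A.3 and Proposition 3.2 give
$$\mathbb P(\mathcal B_1)\leq e^{-r}\sum_{j\geq0}(2r)^jV_j(G)/j!\leq\Lambda^me^{-7r/8}.$$
The density of $d_k$ is at most $b\omega_k$. A union bound over the sets of $n$ indices gives
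$$\mathbb P(\mathcal B_2)\leq(2br)^nV_n(G)/n!\leq\Lambda^m(e/8)^n\leq\Lambda^me^{-r}.$$
For $r=\frac87(m\log\Lambda+s+\log2)$, neither event occurs with probability at least $1-e^{-s}$. Assume that this is the case.

Let $\mathbf v$ solve (2.1) with $\varepsilon\geq\varepsilon_0$. The point $\boldsymbol\omega$ is strictly feasible, so the Karush–Kuhn–Tucker conditions provide $\zeta\geq0$ and $g\in\zeta U$ such that
$$g\leq\mathbf d,\qquad g_k=d_k\text{ at the nodes of }\mathbf v,\qquad g^T(\boldsymbol\omega-\mathbf v)=\zeta\varepsilon.$$
Put $Y=\boldsymbol\omega^Tg^+$. Then $Y\geq\boldsymbol\omega^Tg=\zeta\varepsilon+\mathbf d^T\mathbf v\geq0$. It follows that $\zeta\leq Y/\varepsilon_0$ and $\boldsymbol\omega^T|g|\leq2Y$, so $g\in2YG$.

If $Y\geq r$, the vector $(r/Y)g$ would realise $\mathcal B_1$. Hence $Y<r$ and $g\in2rG$. Since $\mathcal B_2$ does not occur, $\mathbf v$ has at most $n-1<br$ nodes.

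If $\rho_m>0$, take $\varepsilon_0=C_2\rho_m$. If $\rho_m=0$, let $\varepsilon_0\downarrow0$; the events $\mathcal B_1$ and $\mathcal B_2$ increase, so the probability bound persists. □

*Proof of Theorem 3.2.* Under (3.2) and bounded support, there is $c>0$ such that $\mathbb P(\xi_1>t)\leq e^{-ct}$ for all $t\geq0$. If the density is bounded, $c\mathbf d$ is then $b$-regular for some $b$. Rescaling $\mathbf d$ does not change the solutions to (2.1), so Theorem 3.1 with $s=1$ gives efficiency.

Suppose now that (3.2) fails, and let $A\geq1$. Fix $\beta=1/(8A)$ and an integer $n>2A$. Take a first group of $M$ points of weight $1/M$, and a second group of $n$ points of weight $\beta/n$. Let
$$\|\mathbf u\|^2=\Big(\sum_{\text{first}}u_k\Big)^2+\sum_{\text{second}}u_k^2.$$
Let $\mathcal F$ consist of the vector equal to $1/2$ on the first group and $1/(2\beta)$ on the second. Then $\rho_2^{\mathcal F}=0$. Merging the first group into one node and dropping the second shows that $e_1\leq2\beta$. Hence $A\rho_2\leq1/2$.

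Let $\mathbf v$ be a cheapest $\frac12$-approximation. Its mass $w$ on the first group is at least $1/2$. Let $\zeta$ be the multiplier of the constraint $\frac12\|\boldsymbol\omega-\mathbf v\|^2\leq\frac18$. Optimality at a node $k$ of the first group gives $\zeta(1-w)=M\xi_k$, so $\zeta\geq2M\min_{\text{first}}\xi_k$. A point $k$ of the second group that is not a node must satisfy $\xi_k\geq\zeta\beta^2/n^2$.

For each integer $l$, choose $t\in(0,1)$ with $\mathbb P(\xi_1\leq t)\leq t/l^2$, and take $M=\lceil l/t\rceil$. Then $\zeta\geq2l$ with probability at least $1-2/l$. As $l\to\infty$, all $n>2A$ points of the second group are nodes with probability tending to $1$. The law is therefore not efficient. □

*Proof of Theorems 4.1 and 4.2.* For the seminorm $\|\cdot\|_{\mathcal F}$, Theorem 3.1 holds without the condition on $\rho_m^{\mathcal F}=\rho_m$. Indeed, if this condition fails, then $\varepsilon\geq C_0\rho_m\geq1\geq\|\boldsymbol\omega\|_{\mathcal F}$, and the only cheapest approximation is $0$. Theorem 4.1 now follows from Lemma 2.1 and Remark 3.1.

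The first inequality of Theorem 4.2(a) is Lemma 2.1. For the second, let $\boldsymbol\eta\neq0$ be dominated. The restriction of $\mathcal F$ to $\operatorname{supp}\boldsymbol\eta$ is a test family for $\boldsymbol\eta$, and restriction does not increase Radon numbers. Theorem 3.1 with $b=s=1$ gives, for every $\varepsilon>C_0\rho_m$, an $\varepsilon$-approximation of $\boldsymbol\eta$ with at most $2C_0m$ of its nodes.

For (b), restrict an arbitrary measure to its support and take it as $\boldsymbol\omega$. An $\varepsilon$-sparsifier of a dominated measure is within $\varepsilon$ of it for $\|\cdot\|_{\mathcal F}$. Thus $\rho_{2m}\leq2\varepsilon$ by Lemma 2.1, and (a) applies.

For (c), let $m$ be the maximum in the statement, and build $\mathcal F$ from $\mathcal C'\cup\mathcal C''$. The errors relative to $\boldsymbol\omega$ over $\mathcal C'$ and over $\mathcal C''$ are two seminorms, whose $2m$-th Radon numbers are at most $2\varepsilon$. Their sum bounds $\|\cdot\|_{\mathcal F}$. Proposition 2.1 gives $\rho_{16m}^{\mathcal F}\leq C\varepsilon$, and (a) applies again. □

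*Proof of Theorem 5.1.* Let $R=(T_{\boldsymbol\omega}+\gamma)^{-1/2}$ and $\|\mathbf u\|=\|RT_{\mathbf u}R\|_{\mathrm{op}}$, so that (5.1) is (2.1). Put $\ell_k=\|RK_{x_k}\|_{\mathcal H}^2/\mathcal N>0$. Let $\mathcal F$ be the convex hull of $\ell$ and of the vectors $\big((h|RK_{x_k})^2_{\mathcal H}\big)_k$, for $h$ in the unit ball of $\mathcal H_\mu$. This is a test family, and $\|\mathbf u\|_{\mathcal F}=\max\{\|\mathbf u\|,|\ell^T\mathbf u|\}$. If $\boldsymbol\eta$ is dominated, then $RT_{\boldsymbol\eta}R$ has norm at most $1$ and trace at most $\mathcal N$.

We use the following theorem of Cohen, Nelson and Woodruff [5]. Suppose that a sum of rank-one positive-semidefinite matrices has norm at most $1$ and trace at most $\mathcal N$, where $\mathcal N\geq1$. Then, for $\delta\in(0,1)$, it is within $\delta$ in operator norm of a non-negative combination of at most $C\mathcal N/\delta^2$ of its terms.

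Together with $e_m\leq1$, this gives $e_m\leq C\sqrt{\mathcal N/m}$ for all $m$. The $2m$-th Radon number of $|\ell^T\mathbf u|$ is zero. By Lemma 2.1 and Proposition 2.1,
$$\rho_{16m}\leq\rho_{16m}^{\mathcal F}\leq C\sqrt{\mathcal N/m}.$$
For some $m=\mathcal O(\mathcal N/\varepsilon^2)$, the right-hand side is at most $\varepsilon/C_0\leq10^{-5}$. Theorem 3.1 and Remark 3.1 give the bound on the number of nodes.

The eigenvalue bound follows from the constraint in (5.1) and the min-max principle. For the eigenvectors, $(1-\varepsilon)(T_{\boldsymbol\omega}+\gamma)\preceq T_{\mathbf v}+\gamma$ gives
$$\sum_j\frac{(\lambda_j-\vartheta_l)^2}{\lambda_j+\gamma}(\psi_l|\phi_j)^2_{\mathcal H}=\|R(T_{\boldsymbol\omega}-T_{\mathbf v})\psi_l\|_{\mathcal H}^2\leq\varepsilon^2\|R^{-1}\psi_l\|_{\mathcal H}^2\leq\frac{\varepsilon^2(\vartheta_l+\gamma)}{1-\varepsilon}.$$
Finally, let $\Pi$ be the orthogonal projection of $\mathcal H_\mu$ onto $\ker T_{\mathbf v}$. The operator with kernel $K-\widetilde K$ has the same non-zero eigenvalues as $\Pi T_{\boldsymbol\omega}\Pi$. For $h\in\ker T_{\mathbf v}$, the constraint gives $(1-\varepsilon)(h|T_{\boldsymbol\omega}h)_{\mathcal H}\leq\varepsilon\gamma\|h\|^2_{\mathcal H}$. □

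*Proof of Theorem 5.2.* Let $y_k=K^2(\cdot,x_k)$ in the RKHS $\mathcal G$ of $K^2$, and let $\|\mathbf u\|=\|\sum_ku_ky_k\|_{\mathcal G}$. Fix $m$. Let $\Pi$ be the orthogonal projection onto $m$ leading eigenvectors of $\sum_k\omega_ky_k\otimes y_k$ (onto its range if the rank is smaller). Put $r_k=\|y_k-\Pi y_k\|_{\mathcal G}$ and $\tau^2=\sum_k\omega_kr_k^2=\sum_{j>m}\sigma_j$.

If $\tau=0$, then $\rho_{16m}=0$ for the test family consisting of the constant $1$. Otherwise, let $\mathcal F$ consist of the vector with components $(r_k+\tau)/(2\tau)$; it is a test family by the Cauchy–Schwarz inequality. We have
$$\|\mathbf u\|\leq\Big\|\sum_ku_k\Pi y_k\Big\|_{\mathcal G}+\Big\|\sum_ku_k(y_k-\Pi y_k)\Big\|_{\mathcal G}.$$
The $2m$-th Radon number of the first term is zero by linear dependence. For the second, a dominated $\boldsymbol\eta$ with $2m$ nodes satisfies $\sum_k\eta_kr_k\leq2\tau$, so $\eta_kr_k\leq2\tau/m$ at $m$ of its nodes. Taking $u_k=\pm2\eta_k$ there, with independent uniform signs, bounds the $2m$-th Radon number by $4\tau/\sqrt m$.

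By Proposition 2.1, $\rho_{16m}\leq C\tau/\sqrt m$ in both cases, while $\rho_{16m}^{\mathcal F}=0$. The result follows from Theorem 3.1 and Remarks 2.1 and 3.1. □
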